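\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Sample Complexity of Two-Layer Networks:\\ A Short Proof via the Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
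\maketitle

\begin{abstract}
Consider the networks $\x\mapsto\ip{\vv,\sigma(W\x)}$ of width $\T$, where $\sigma$ is element-wise and $L$-Lipschitz, $\|W-W^0\|_F\le R$, $\|\vv\|\le r$ and $\|\x\|\le B$. \citet{DG24} proved that their approximate description length is $\tilde O(M^2)$ and their sample complexity is $\tilde O(M^2/\epsilon^2)$, where
\[
M^2=L^2B^2r^2\left(R^2+\|W^0\|^2\right).
\]
We give a short proof of both statements. One run of the perceptron per neuron writes the network as a combination of functions with short descriptions, and Cauchy--Schwarz bounds the coefficients. The argument needs no sketching of weights and no rules for composing compressors. It also lowers the hidden factor in the description length from three logarithms to two, and removes the input dimension from it.

We also give a short proof of the accompanying lower bound for activations that are not element-wise, with a number of shattered points that is linear in the number of parameters.
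\end{abstract}

\section{Introduction}

Counting parameters does not explain why very wide networks generalize. This has led to bounds in terms of the norms of the weights \citep{NTS15,BFT17,GRS18}. Since training often moves the weights only a little, it is desirable to measure these norms from the initial weights \citep{NK19}.

For two-layer networks with an element-wise Lipschitz activation, \citet{VSS22} obtained a nearly tight bound in terms of the Frobenius distance from the origin. \citet{DG24} extended it to an arbitrary initialization $W^0$. They did so by bounding the Approximate Description Length (ADL) of \citet{DG19}, which is the number of bits needed to transmit an unbiased, low-variance estimate of a network. Their proof sketches each neuron's weights at random, at a sequence of accuracies adapted to that neuron. It then corrects the bias introduced by the activation, computes second moments along the sequence, and assembles the neurons using rules for averaging, adding and rescaling compressors.

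Two later works bound the Rademacher complexity of the same class. \citet{MS23} remove all dependence on the width when the activation is smooth. \citet{LX26} treat all Lipschitz activations, using the Efron--Stein inequality, peeling, and a bound for unions of classes. Their bound is data-dependent and has smaller logarithmic factors than the Rademacher bound below. Neither result is a bound on the ADL.

We derive both the ADL and the sample complexity from one deterministic decomposition. We approximate each neuron by the perceptron, halving the step size whenever no step is available. A step of size $\eta$ reduces the squared distance to the target by at least $\eta^2$. Hence the squared step sizes, over all hidden neurons and all scales together, sum to at most $\|W-W^0\|_F^2$. This is all that the decomposition needs.

The ingredients have well-known sources. The potential argument is that of \citet{Nov62}, and \citet{Zha02} used mistake bounds to cover linear classes. Sampling terms of a convex combination is Maurey's method \citep{Pis81}, and the view of chaining as containment in a convex hull is due to Talagrand \citep[see][]{Tal96}. Sampling terms of a telescoping sum is a standard way to remove bias \citep{RG15}, used for ADL by \citet{DK22} and \citet{DG24}. From the latter we also keep the splitting of a network into its initial part and the increments of its neurons. Our contribution is the way these ideas are combined, with one potential paying for every neuron at every scale.

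\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The rows of $W$ and $W^0$ are $\w_j$ and $\w^0_j$. For a function on a finite set $A$, we write $\|f\|_\infty=\max_{\x\in A}|f(\x)|$. The indicator of a point $\x$ is $1_\x$. The base of $\log$ is $2$. The symbols $O$ and $\lesssim$ hide universal constants, and $\tilde O$ also hides logarithmic factors.

\subsection{The Two-Layer Model}

Fix $L,B,R,r>0$, a matrix $W^0\in\R^{\T\times d}$, and an $L$-Lipschitz map $\sigma:\R^\T\to\R^\T$. On the ball $\X_B=\{\x\in\R^d:\|\x\|\le B\}$ we study the class
\[
\HH^\sigma_{\T,L,B,R,r}=\bigl\{\x\mapsto\ip{\vv,\sigma(W\x)}:\ \|W-W^0\|_F\le R,\ \|\vv\|\le r\bigr\}.
\]
The activation is \emph{element-wise} if it applies one function $\R\to\R$, also denoted by $\sigma$, to every coordinate.

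Throughout, the loss $\ell(\cdot,y)$ is $1$-Lipschitz and takes values in $[0,1]$. Any bounded nonnegative Lipschitz loss is a multiple of such a loss. We write $\ell_\DD(h)$ for the expected loss under a distribution $\DD$, and $\ell_S(h)$ for the average loss on a sample $S$. The Rademacher complexity of a class $\FF$ is
\[
\mathfrak R_m(\FF)=\sup_{\x_1,\dots,\x_m}\E\sup_{f\in\FF}\frac1m\sum_{i=1}^m\xi_if(\x_i),
\]
where the $\xi_i$ are independent uniform signs. We use the following textbook bound.

\begin{fact}[{\citealp[Theorem 26.5 and Lemma 26.9]{SSBD14}}]\label{fact:rad}
For every class $\FF$, distribution $\DD$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\DD^m$,
\[
\sup_{f\in\FF}\bigl(\ell_\DD(f)-\ell_S(f)\bigr)\le2\,\mathfrak R_m(\FF)+\sqrt{2\ln(2/\delta)/m}.
\]
\end{fact}

\subsection{Approximate Description Length}

We follow the definitions of \citet{DG24}. Alice and Bob both know a class $\FF$ and its domain. Given $f\in\FF$, Alice sends a random, possibly empty, bit string, which Bob decodes into a function $\hat f$. The class is \emph{$\epsilon$-compressible using $n$ bits} if they can arrange that, for every $f\in\FF$, the expected length of the string is at most $n$ and
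\[
\E\hat f(\x)=f(\x),\qquad \operatorname{Var}\hat f(\x)\le\epsilon^2\qquad\text{for all }\x.
\]
It has \emph{ADL} $n(m)$ if its restriction $\FF|_A$ to each set $A$ of $m$ points is $1$-compressible using $n(m)$ bits.

\begin{definition}
A \emph{dictionary} on a finite set $A$ assigns a function $g_s:A\to\R$ to each nonempty word $s$ over an alphabet of $q\ge2$ letters. Write $|s|$ for the length of $s$. A function $f$ has \emph{cost} at most $\Gamma$ if it is a finite sum
\[
f=\sum_sc_sg_s\qquad\text{with}\qquad\sum_s|c_s|\,\|g_s\|_\infty\sqrt{|s|}\le\Gamma.
\]
\end{definition}

\begin{lemma}\label{lem:cost}
Fix a dictionary and $\Gamma>0$. The class $\FF$ of functions of cost at most $\Gamma$ is $\frac1{\sqrt2}$-compressible using $O(\Gamma^2\log q)$ bits, and $\mathfrak R_m(\FF)\lesssim\Gamma\sqrt{\log(q)/m}$.
\end{lemma}

\begin{proof}
Rescale every nonzero $g_s$ so that $\|g_s\|_\infty=|s|^{-1/2}$. Each $f\in\FF$ is then $\sum_sc_sg_s$ with $\sum_s|c_s|\le\Gamma$.

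Independently for each $s$, Alice sends $s$ and the sign of $c_s$ a Poisson number of times, with mean $\mu_s=2\Gamma|c_s|/|s|$. Bob starts from zero and adds $\operatorname{sign}(c_s)\,|s|\,g_s/(2\Gamma)$ for each copy he receives. Then $\E\hat f=f$, and
\[
\operatorname{Var}\hat f(\x)=\sum_s\mu_s\frac{|s|^2g_s(\x)^2}{4\Gamma^2}\le\sum_s\frac{|c_s|}{2\Gamma}\le\frac12.
\]
The expected number of letters is $\sum_s\mu_s|s|\le2\Gamma^2$. Each takes $\lceil\log q\rceil+2$ bits, including a sign and an end-of-word flag.

Next, fix $\x_1,\dots,\x_m\in A$ and let $Y=\sup_s|\sum_i\xi_ig_s(\x_i)|/\sqrt m$. There are $q^n$ words of length $n$, so Hoeffding's inequality gives
\[
\Pr(Y>t)\le\sum_{n\ge1}2q^ne^{-nt^2/2}\le4qe^{-t^2/2}\qquad\text{for }t\ge\sqrt{2\ln(2q)}.
\]
Thus $\E Y\lesssim\sqrt{\log q}$, while $\frac1m\sum_i\xi_if(\x_i)\le\Gamma Y/\sqrt m$ for all $f\in\FF$.
\end{proof}

\subsection{Strong Shattering}

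A class $\HH$ \emph{strongly shatters} $\x_1,\dots,\x_m$ if there are thresholds $\theta_i\in[0,1]$ such that, for each $\bb\in\{\pm1\}^m$, some $h\in\HH$ satisfies $b_i(h(\x_i)-\theta_i)\ge1$ for all $i$. Our thresholds will be zero.

\section{Results and Contributions}

The following is the main theorem of \citet{DG24}, with explicit logarithmic factors.

\begin{theorem}\label{thm:upper}
Let $\sigma$ be element-wise and $L$-Lipschitz, let $\HH=\HH^\sigma_{\T,L,B,R,r}$, and put
\[
M=LBr\sqrt{R^2+\|W^0\|^2},\qquad\beta=r\sqrt\T\,|\sigma(0)|.
\]
Then $\HH$ has ADL
\[
O\bigl(M^2\log^2(2m\T)+\log(2+\beta)\bigr),
\]
and the second term can be dropped if $\sigma(0)=0$. Moreover, for every $\DD$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\DD^m$,
\begin{equation}\label{eq:gen}
\sup_{h\in\HH}\bigl(\ell_\DD(h)-\ell_S(h)\bigr)\lesssim\frac{M\log(2m\T)}{\sqrt m}+\sqrt{\frac{\log\bigl((2+\beta\sqrt m)/\delta\bigr)}{m}}.
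\end{equation}
In particular, the sample complexity is $\tilde O(M^2/\epsilon^2)$, plus the usual confidence term $\tilde O(\log(2/\delta)/\epsilon^2)$.
\end{theorem}

We make three remarks. First, the factor hidden in the original ADL bound is $O(\log^3P)$, where $P$ is the sum of the parameters of the problem. Here it is $\log^2(2m\T)$, and $d$ does not appear.

Second, $\sigma(0)$ has to be counted among the parameters in either version. If $\sigma$ is constant, then $\HH$ consists of the constants in $[-\beta,\beta]$. Given a protocol with $n$ bits, Markov's and Chebyshev's inequalities show that each of these constants is within $2$ of the value decoded from some string of length at most $2n$. This forces $n\gtrsim\log\beta$ for large $\beta$.

Third, \citet{DG24} showed that the theorem fails for activations that are not element-wise: with $L=32$, $B=r=1$ and $R=\sqrt{2d}$, one can strongly shatter $\Theta(\T)$ points. This also has a short proof, which gives a factor of $d$ more.

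\begin{theorem}\label{thm:lower}
Let $\T\ge d\ge2$, $p=\lfloor d/2\rfloor$ and $W^0=0$. There is a $32$-Lipschitz $\bar\sigma:\R^\T\to\R^\T$ for which $\HH^{\bar\sigma}_{\T,32,1,\sqrt d,1}$ strongly shatters $p\cdot\min\{\T,8^p\}$ points.
\end{theorem}

Since $8^p\ge e^d/3$, this is $\Theta(d\T)$ points whenever $\T=O(e^d)$.

\section{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:cost}, our task is to find a dictionary in which every network has small cost. Its words will be transcripts of the following procedure.

Let $\|\uu\|\le1$, and let $Z$ be a finite subset of the unit ball. Start from $\y=0$, and run phases $k=1,2,\dots$, each continuing from where the last one ended:
\begin{quote}
\emph{Phase $k$.} While some $\z\in Z$ has $\ip{\uu-\y,\z}>2^{-k}$, take the step $\y\leftarrow\y+2^{-k}\z$.
\end{quote}
Let $\uu^{(k)}$ be the value of $\y$ after phase $k$, with $\uu^{(0)}=0$. Let $N_k$ be the total number of steps in phases $1,\dots,k$.

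\begin{lemma}\label{lem:perceptron}
Every phase ends, $\ip{\uu-\uu^{(k)},\z}\le2^{-k}$ for all $\z\in Z$ and $k\ge0$, and
\[
\sum_{k\ge1}4^{-k}N_k\le\tfrac43\|\uu\|^2.
\]
\end{lemma}

\begin{proof}
A step in phase $k$ decreases $\|\uu-\y\|^2$ by
\[
2\cdot2^{-k}\ip{\uu-\y,\z}-4^{-k}\|\z\|^2\ge4^{-k},
\]
and the total decrease is at most $\|\uu\|^2$. So every phase ends. The same step contributes $\sum_{l\ge k}4^{-l}=\frac43\,4^{-k}$ to the sum in the lemma, which proves the bound on that sum. The bound on the inner products is the stopping rule for $k\ge1$, and follows from $\|\uu\|\le1$ for $k=0$.
\end{proof}

\begin{lemma}\label{lem:network}
Assume $\sigma(0)=0$. Let $A\subset\X_B$ with $1\le|A|\le m$, and let $K=\lceil\log(m(\T+1))\rceil$. There is a dictionary on $A$ with $\log q\lesssim K$ in which every $h\in\HH|_A$ has cost at most $8M\sqrt K$.
\end{lemma}

\begin{proof}
Let $\kappa=\sqrt{R^2+\|W^0\|^2}$. Replacing $\x,\vv,W,W^0,\sigma$ by $\x/B$, $\vv/r$, $W/\kappa$, $W^0/\kappa$, $\sigma(B\kappa\,\cdot)/(LB\kappa)$ divides every network by $M$. So we may assume that $L=B=r=M=1$ and $R,\|W^0\|\le1$.

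\medskip\noindent\emph{The neurons.}
We treat the initial part of the network as an extra, linear neuron with index $0$. Define functions $F_j(\uu):A\to\R$ and sets $Z_j$ by
\begin{align*}
F_0(\uu)(\x)&=\ip{\uu,\sigma(W^0\x)},&Z_0&=\{\pm\sigma(W^0\x):\x\in A\},\\
F_j(\uu)(\x)&=\sigma(\ip{\w^0_j+\uu,\x})-\sigma(\ip{\w^0_j,\x}),&Z_j&=\{\pm\x:\x\in A\}\qquad(1\le j\le\T).
\end{align*}
Each $Z_j$ lies in the unit ball, since $\|\sigma(W^0\x)\|\le\|W^0\x\|\le1$. Also $F_j(0)=0$ and, as $\sigma$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
\|F_j(\uu)-F_j(\uu')\|_\infty\le\max_{\z\in Z_j}\ip{\uu-\uu',\z}.
\end{equation}

\noindent\emph{The dictionary.}
The letters are the points of $A$ and the triples $(j,k,\z)$ with $0\le j\le\T$, $1\le k\le K$ and $\z\in Z_j$. Thus $q\le m+2m(\T+1)K\le3K2^K$. The one-letter word $\x$ stands for $1_\x$. A word $(j,k_1,\z_1)\cdots(j,k_n,\z_n)$ is read as a list of steps of neuron $j$, and stands for the change made by its last phase:
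\[
F_j\Bigl(\sum_t2^{-k_t}\z_t\Bigr)-F_j\Bigl(\sum_{t:\,k_t<k_n}2^{-k_t}\z_t\Bigr).
\]
All other words stand for $0$. The dictionary does not depend on $W$ or $\vv$.

\medskip\noindent\emph{The cost.}
Given $h(\x)=\ip{\vv,\sigma(W\x)}$, put $v_0=1$, $\uu_0=\vv$, and $\uu_j=\w_j-\w_j^0$ for $j\ge1$. Then all $|v_j|$ and $\|\uu_j\|$ are at most $1$, and
\begin{equation}\label{eq:neurons}
h=\sum_{j=0}^\T v_jF_j(\uu_j),\qquad\sum_{j=0}^\T v_j^2\le2,\qquad\sum_{j=0}^\T\|\uu_j\|^2\le2.
\end{equation}
Run the procedure on each pair $(\uu_j,Z_j)$, obtaining vectors $\uu_j^{(k)}$ and step counts $N_{j,k}$. Let $f_{j,k}=F_j(\uu_j^{(k)})$. Then $f_{j,0}=0$, and $\|F_j(\uu_j)-f_{j,k}\|_\infty\le2^{-k}$ by \eqref{eq:lip} and Lemma \ref{lem:perceptron}. Hence
\[
h=\sum_{j=0}^\T\sum_{k=1}^Kv_j\,(f_{j,k}-f_{j,k-1})+\rho,\qquad\text{where }\ \|\rho\|_\infty\le(\T+1)2^{-K}\le\frac1m.
\]
The remainder $\rho=\sum_{\x\in A}\rho(\x)1_\x$ has cost at most $1$. Each difference satisfies $\|f_{j,k}-f_{j,k-1}\|_\infty\le3\cdot2^{-k}$. It is zero if phase $k$ takes no step. Otherwise it equals $g_s$, where $s$ lists the first $N_{j,k}$ steps of neuron $j$. By Cauchy--Schwarz, Lemma \ref{lem:perceptron} and \eqref{eq:neurons}, the cost of $h$ is at most
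\[
1+3\sum_{j,k}|v_j|\,2^{-k}\sqrt{N_{j,k}}
\le1+3\sqrt{K\sum_jv_j^2}\,\sqrt{\sum_{j,k}4^{-k}N_{j,k}}
\le1+3\sqrt{2K}\sqrt{\tfrac83}\le8\sqrt K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\HH_0$ be the class with activation $\sigma-\sigma(0)$. By Lemmas \ref{lem:network} and \ref{lem:cost}, its restriction to any $m$ points is $\frac1{\sqrt2}$-compressible using $O(M^2K^2)$ bits, and $\mathfrak R_m(\HH_0)\lesssim MK/\sqrt m$. Since $K\lesssim\log(2m\T)$, this and Fact \ref{fact:rad} prove the theorem when $\sigma(0)=0$.

In general, $h=a+h_0$ with $h_0\in\HH_0$ and a constant $a=\sigma(0)\sum_{j=1}^\T v_j\in[-\beta,\beta]$. Alice first sends an independent unbiased rounding of $a$ to a neighboring integer. This adds $O(\log(2+\beta))$ bits to the message and at most $\frac14$ to the variance, which proves the ADL bound.

For \eqref{eq:gen}, apply Fact \ref{fact:rad} to $a'+\HH_0$ for each multiple $a'$ of $1/\sqrt m$ in $[-\beta,\beta]$, and take a union bound. There are at most $1+2\beta\sqrt m$ such classes, and each has the same Rademacher complexity as $\HH_0$. Replacing $a$ by the nearest $a'$ changes every loss by at most $1/\sqrt m$.
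\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

As in \citet[Theorem 3]{MS23}, we let one block of $W\x$ identify the labels and another identify the example. The activation then looks up the answer. We use the same lookup for $p$ groups of examples at once.

A maximal $\frac18$-separated subset of the unit ball of $\R^n$ is a $\frac18$-cover, so by comparing volumes it has at least $8^n$ points. Let $m=\min\{\T,8^p\}$, and note that $8^{\T-p}\ge8^{\T/2}\ge2^m$. We can therefore choose $\frac18$-separated points $\z_1,\dots,\z_m$ in the unit ball of $\R^p$, and $\frac18$-separated points $\y_\bb$, indexed by $\bb\in\{\pm1\}^m$, in the unit ball of $\R^{\T-p}$.

The points $\uu_{\bb,i}=(\y_\bb,\z_i)/\sqrt2\in\R^\T$ are $\frac1{16}$-separated. Hence the $32$-Lipschitz function
\[
\varphi(\uu)=1-32\operatorname{dist}\bigl(\uu,\{\uu_{\bb,i}:b_i=1\}\bigr)
\]
satisfies $b_i\,\varphi(\uu_{\bb,i})\ge1$ for all $\bb$ and $i$. Set $\bar\sigma(\uu)=\varphi(\uu)\e_1$ and $\vv=\e_1$.

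The examples are $\x_{l,i}=(\e_l,\z_i)/\sqrt2\in\R^{2p}$, for $1\le l\le p$ and $1\le i\le m$. They have norm at most $1$. Given labels $\bb^1,\dots,\bb^p\in\{\pm1\}^m$, take
\[
W=\begin{pmatrix}\y_{\bb^1}\ \cdots\ \y_{\bb^p}&0\\0&I_p\end{pmatrix}.
\]
If $d$ is odd, append a zero coordinate to the examples and a zero column to $W$. Then $\|W\|_F^2\le2p\le d$ and $W\x_{l,i}=\uu_{\bb^l,i}$. So $b^l_i\ip{\vv,\bar\sigma(W\x_{l,i})}\ge1$ for all $l$ and $i$, as required.\qed

\section{Discussion and Open Questions}

The proof of Theorem \ref{thm:upper} separates approximation from sampling. The activation is applied only to deterministic approximations, and randomness enters only when we sample the terms of an exact linear identity. This is why no bias or variance has to be followed through $\sigma$. The element-wise structure is used in \eqref{eq:neurons}, which lets each word describe a single neuron. Without it, Theorem \ref{thm:lower} gives a lower bound linear in the number of parameters, as asked for by \citet{DG24}.

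We leave two questions open. The first concerns the two logarithms in the ADL. One counts the phases, and the other pays for naming a neuron and an example. Can either be removed? The second concerns depth. \citet{Sha26} recently proved a width-independent bound for deep networks with Lipschitz activations, with norms measured from the origin and a rate of $\epsilon^{-4}$. Our argument relies on Bob knowing the inputs of each neuron, which fails in deeper layers. It would be interesting to find a decomposition like Lemma \ref{lem:network} for deep networks near their initialization.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2017)]{BFT17}
P.~Bartlett, D.~Foster and M.~Telgarsky.
Spectrally-normalized margin bounds for neural networks.
\emph{NeurIPS}, 2017.

\bibitem[Daniely and Granot(2019)]{DG19}
A.~Daniely and E.~Granot.
Generalization bounds for neural networks via approximate description length.
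\emph{NeurIPS}, 2019. arXiv:1910.05697.

\bibitem[Daniely and Granot(2024)]{DG24}
A.~Daniely and E.~Granot.
On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation.
\emph{ALT}, PMLR 237, 2024. arXiv:2211.09634.

\bibitem[Daniely and Katzhendler(2022)]{DK22}
A.~Daniely and G.~Katzhendler.
Approximate description length, covering numbers, and VC dimension.
arXiv:2209.12882, 2022.

\bibitem[Golowich et~al.(2018)]{GRS18}
N.~Golowich, A.~Rakhlin and O.~Shamir.
Size-independent sample complexity of neural networks.
\emph{COLT}, 2018.

\bibitem[Lei and Xie(2026)]{LX26}
Y.~Lei and Y.~Xie.
Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks.
arXiv:2604.00505, 2026.

\bibitem[Magen and Shamir(2023)]{MS23}
R.~Magen and O.~Shamir.
Initialization-dependent sample complexity of linear predictors and neural networks.
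\emph{NeurIPS}, 2023. arXiv:2305.16475.

\bibitem[Nagarajan and Kolter(2019)]{NK19}
V.~Nagarajan and J.~Z. Kolter.
Generalization in deep networks: The role of distance from initialization.
arXiv:1901.01672, 2019.

\bibitem[Neyshabur et~al.(2015)]{NTS15}
B.~Neyshabur, R.~Tomioka and N.~Srebro.
Norm-based capacity control in neural networks.
\emph{COLT}, 2015.

\bibitem[Novikoff(1962)]{Nov62}
A.~Novikoff.
On convergence proofs on perceptrons.
\emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Pisier(1981)]{Pis81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem[Rhee and Glynn(2015)]{RG15}
C.-H. Rhee and P.~Glynn.
Unbiased estimation with square root convergence for SDE models.
\emph{Operations Research}, 63(5), 2015.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SSBD14}
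S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Shamir(2026)]{Sha26}
O.~Shamir.
A sample complexity bound for deep neural networks with Frobenius and operator norm constraints.
arXiv:2612.08890, 2026.

\bibitem[Talagrand(1996)]{Tal96}
M.~Talagrand.
Majorizing measures: The generic chaining.
\emph{Annals of Probability}, 24(3):1049--1103, 1996.

\bibitem[Vardi et~al.(2022)]{VSS22}
G.~Vardi, O.~Shamir and N.~Srebro.
The sample complexity of one-hidden-layer neural networks.
\emph{NeurIPS}, 2022. arXiv:2202.06233.

\bibitem[Zhang(2002)]{Zha02}
T.~Zhang.
Covering number bounds of certain regularized linear function classes.
\emph{Journal of Machine Learning Research}, 2:527--550, 2002.

\end{thebibliography}

\end{document}
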